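\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newcommand{\real}{\mathbb{R}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\Hc}{\mathcal{H}^{\mathrm{conv}}}
\newcommand{\In}{\mathit{In}}
\newcommand{\Out}{\mathit{Out}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\cone}{\operatorname{cone}}
\newcommand{\supp}{\operatorname{supp}}
\begin{document}

\title{Stability Analysis of Memoryless Probabilistic Piecewise Constant
Derivative Systems in Three Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Stability of PPCD in Three Dimensions}
\institute{}
\maketitle

\begin{abstract}
We study stability of Probabilistic Piecewise Constant Derivative Systems
(PPCD) in dimension three, the first case left open by the planar algorithms
of Das and Prabhakar. Our main results concern \emph{memoryless} systems:
space is divided into polyhedral cones, a heading is drawn afresh in each
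cone, and each facet is crossed transversally in one sense. When the headings
of each cone range over a polytope, we prove that \emph{absolute stability}
from all initial states is decidable. For finitely many random headings,
under a non-degeneracy assumption, we prove that there are only finitely many
almost sure growth rates, and that refining a Markov decision process
certifies every \emph{almost surely stable} system. If the system is also
irreducible, the rate is unique and computable to any precision, so almost
sure stability is decided unless the rate is exactly zero. Both results come
from stream functions on the sphere. For unrestricted three-dimensional PPCD
with a given initial state, we deduce from a recent theorem on $2\times2$
matrices that both problems are undecidable.
\end{abstract}

\section{Introduction}
A stochastic hybrid system is stable when its executions approach an
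equilibrium in spite of random disturbances. Exact algorithms for this
property are rare. Das and Prabhakar~\cite{planar} found such algorithms for
planar \emph{Probabilistic Piecewise Constant Derivative Systems (PPCD)},
which move at constant velocity inside polyhedral cones and switch modes at
random on their facets. Their application is a robot with a faulty actuator,
and they propose higher dimensions as the next problem, with a Markov
Decision Process (MDP) as the reduced system.

In the plane, a facet is a single direction, so a PPCD is a finite weighted
Markov chain up to scaling. In $\real^3$, a facet is an arc of directions.
The direction then evolves under discontinuous piecewise fractional linear
maps, and it determines both the next facet and the change of norm. We show
that much of the planar theory nevertheless survives for the class to which
the robot belongs. In a \emph{memoryless} PPCD the cones tile the space, the
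law of the heading depends only on the current cone, and every facet is
crossed transversally in one sense. Executions may wind around certain rays,
called \emph{centers}. No time can elapse on these rays, so they are not used
as initial states. Our results are as follows.

\begin{enumerate}
\item \emph{Absolute stability} (Theorem~\ref{thm:abs}). Let the headings of
a memoryless system in $\real^3$ range over a polytope in each cone. It is
decidable whether all executions, from all initial states, converge to $0$.
Apart from two local conditions, this happens exactly when every cycle that
crosses no facet twice is contracting.
\item \emph{Almost sure stability} (Theorems~\ref{thm:as}
and~\ref{thm:alg}). Let the headings have finite distributions. Assume that
every cone can be left, that every center repels on average, and that no
finite set of directions off the centers is invariant. Then almost every
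execution grows at one of finitely many rates. The system is almost surely
stable from all initial states iff these rates are negative, iff some finite
MDP certifies it. If the system is also irreducible, there is one rate, it is
computable to any precision, and we decide stability whenever it is nonzero.
\item \emph{Unrestricted systems} (Theorem~\ref{thm:undec}). For general
PPCD in $\real^3$ with a given initial state, both problems are undecidable.
This is a short consequence of~\cite{mortality}.
\end{enumerate}

Our approach rests on one observation. The traffic of executions across the
facets is a flow on the unit sphere with no sources or sinks, so it has a
\emph{stream function}. For a single long execution, the levels of this
function cut the execution into short loops with the same total weight. For a
stationary distribution, the stream function is a martingale along the
time-reversed system. This forces nearby executions to avoid being separated
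by the discontinuities and to approach each other.

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:case}
gives an example. Sections~\ref{sec:prelim} and~\ref{sec:model} introduce the
tools and the model. Section~\ref{sec:analysis} proves the main results,
Section~\ref{sec:general} treats general PPCD, and Section~\ref{sec:conc}
lists what remains open.

\section{Related Work}\label{sec:related}
Without probabilities, stability of rectangular switched systems is decidable
in dimension two and undecidable in dimension five~\cite{pv}. Weighted graph
abstractions give sufficient conditions in any dimension~\cite{ps}. Planar
topology underlies the reachability algorithms of~\cite{mp,spdi}, and the
latter removes self-crossings from trajectories. Periodic worst cases are
known for third-order linear differential inclusions~\cite{pr}. Our
uncrossing argument is in this tradition. Passing from a planar flow to a
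potential is also classical~\cite{hassin}.

For probabilistic systems, \cite{planar} decides absolute stability in the
plane by simple cycles, and almost sure stability of irreducible aperiodic
systems by a stationary average, the \emph{effective weight}. The
sequel~\cite{pphs} gives an MDP abstraction in any dimension, which is a
sufficient test only. Convergence of MDP abstractions for temporal logic
specifications is studied in~\cite{gl}. Local contraction, and its use in
counting stationary distributions, are known for random circle
homeomorphisms~\cite{malicet} and for certain continuous interval
maps~\cite{bos}. We follow that scheme, but our maps are discontinuous and
contraction needs a different proof. On the line, the martingale we use is an
instance of Siegmund duality~\cite{siegmund}; see also~\cite{dknp}. Our
treatment of centers borrows a device from stochastic persistence~\cite{bs}.

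\section{Case Study: Aerial robot with a faulty actuator}\label{sec:case}
A flying robot circles the vertical axis and must approach the origin. It has
one nominal heading in each octant. Rotate the horizontal coordinates so that
the current quadrant is crossed from the first axis to the second, and write
the heading as $(-1,a,b)$. One possible controller uses these pairs $(a,b)$:
\[
\begin{array}{l|cccc}
\text{quadrant} & 1&2&3&4\\ \hline
\text{above} & (\frac12,\frac1{10})&(\frac12,-10)&(16,-\frac1{10})&(\frac12,\frac1{10})\\[2pt]
\text{below} & (16,\frac1{10})&(\frac12,-\frac1{10})&(\frac12,-\frac1{10})&(\frac12,10)
\end{array}
\]
A turn spent above the horizontal plane doubles the distance to the axis. A
turn that avoids the two octants with $a=16$ divides it by $16$. The dive in
quadrant $2$ is meant to take the robot under the costly octant that follows.
If the actuator is faulty, the success of the dive depends on the elevation at
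which it starts, a real number affected by all earlier faults. Knowing the
current facet is therefore not enough.

We ask whether the robot converges under \emph{all} faults within given
polyhedral bounds, and whether it converges with probability one under
finitely many random faults.

\section{Preliminaries}\label{sec:prelim}
\subsection{Markov Chains on Compact Spaces}
Let $(\xi_n)$ be a Markov chain on a compact metric space, obtained by applying
continuous maps drawn independently from a finite family, each with positive
probability. Write $\Pr_x$ for its law when $\xi_0=x$, and
$\mu_n=\frac1n\sum_{i<n}\delta_{\xi_i}$. Distributions converge in the weak
sense. We use the strong law for bounded martingale differences and the
following standard facts; see~\cite{bh} for background.
\begin{description}
\item[(M1)] The stationary distributions form a compact set. For every $x$,
almost surely all limit points of $(\mu_n)$ are stationary.
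\item[(M2)] A stationary distribution is a mixture of ergodic ones, and its
support is the union of the images of that support under the maps. If $\rho$
is ergodic, then $\Pr_x(\mu_n\to\rho)=1$ for $\rho$-almost every $x$.
\item[(M3)] If $E$ is a shift-invariant event and $h(x)=\Pr_x(E)$, then
$h(\xi_n)\to\mathbf 1_E$ almost surely (L\'evy's zero-one law).
\item[(M4)] The partial sums of a bounded stationary ergodic sequence of mean
zero tend to $-\infty$ with probability zero~\cite{kesten}.
\end{description}

\subsection{Polyhedral Fans}
A \emph{fan} is a finite family of pointed three-dimensional rational
polyhedral cones, called \emph{regions}, that cover $\real^3$ and meet in
common faces. Their faces of dimension two and one are the \emph{facets} and
\emph{rays}. On the unit sphere, rays, facets and regions become the vertices,
edges and faces of a connected plane graph. A \emph{direction} is a nonzero
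vector up to positive scaling. Norms are Euclidean.

\begin{lemma}[Stream function]\label{lem:stream}
Orient the facets, and give each facet $f$ a number $m_f$ such that the signed
sum around every region is zero. Then there is a function $\Psi$ on the rays
that increases by $m_f$ along each $f$. It can be taken integer valued if all
$m_f$ are integers.
\end{lemma}
\begin{proof}
On the sphere, every closed walk is an integer combination of face boundaries.
Hence the signed sum along a walk from a fixed ray depends only on its
endpoint.\qed
\end{proof}

\section{Memoryless Probabilistic Piecewise Constant Derivative Systems}
\label{sec:model}
\subsection{Formal Definition}
A PPCD~\cite{planar} has finitely many locations, each with a polyhedral cone
as invariant and a constant flow vector. Certain facets of the invariant, the
\emph{guards}, carry a distribution on locations whose invariants contain that
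facet. The continuous state is never reset. All data in this paper are
rational.

\begin{definition}[Memoryless PPCD]
A memoryless PPCD $\calH$ consists of a fan and, for each region $R$, a finite
set $V_R\subset\mathbb Q^3$ of \emph{headings} with probabilities $p_v>0$ of
sum one. For every facet, all headings of both adjacent regions must point
strictly to the same side of its plane. On entering $R$, an execution draws
$v\in V_R$ independently of the past and follows it until it leaves $R$.
\end{definition}

This is a PPCD with locations $(R,v)$. Each facet is an \emph{outflow} facet of
one region and an \emph{inflow} facet of another. We order its directions from
left to right, as seen on the sphere when crossing it. Let $\In(R)$ and
$\Out(R)$ be the unions of the inflow and outflow facets of $R$. A region is a
\emph{source} if it has no inflow facet and a \emph{sink} if it has no outflow
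facet. An execution that enters a sink escapes to infinity. The next lemma is
proved in the Appendix.

\begin{lemma}[Exit maps]\label{lem:exit}
Let $R$ be neither a source nor a sink. Then $\In(R)$ and $\Out(R)$ are arcs of
directions with the same left end and the same right end. For $v\in\conv V_R$
and $x\in\In(R)$, the line $x+\real v$ meets $\Out(R)$ in one point $T_vx$. The
map $T_v$ is piecewise linear and induces an increasing homeomorphism of the
arcs that fixes their ends. The \emph{weight}
$w(x,v)=\log(\|T_vx\|/\|x\|)$ is jointly continuous, and Lipschitz in the
direction of $x$.
\end{lemma}

\subsection{Centers}
A ray is a \emph{center} if every region containing it has one inflow and one
outflow facet at that ray. By Lemma~\ref{lem:exit}, a center cannot be left,
and cannot be reached from elsewhere. \emph{Throughout the memoryless theory,
executions start on a facet and off the centers.}

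Let $c$ span a center. List its facets in the order of crossing as
$f_i=\cone(c,e_i)$, with $i$ modulo $d=d_c$, and let $R_i$ be the region between
$f_i$ and $f_{i+1}$. Write points of $f_i$ as $re_i+zc$ and put $s=z/r$. Every
$v\in\conv V_{R_i}$ is a positive multiple of $-e_i+a_ve_{i+1}+b_vc$ with
$a_v>0$. So $T_v$ takes a point of $f_i$ to $f_{i+1}$ exactly when
$z+b_vr\ge0$, and then
\begin{equation}\label{eq:center}
(r,z)\mapsto(a_vr,\;z+b_vr),\qquad s\mapsto (s+b_v)/a_v .
\end{equation}
A \emph{turn} is a choice of one heading in each $\conv V_{R_i}$. It acts on
$f_0$, near the center, as $(r,z)\mapsto(Ar,z+Br)$. The center is
\emph{trapping} if some turn has $A<1$, or has $A=1$ and $B\ge0$. Its
\emph{drift} is
\[
\chi_c=\sum_{i}\sum_{v\in V_{R_i}}p_v\log a_v .
\]
The sign of $\chi_c$ is decidable: clear the denominators of the $p_v$ and
compare a rational number with $1$.

\subsection{Stability Notions}
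An execution is recorded by its points $x_0,x_1,\dots$ on successive facets.
It may hit a ray that lies on two outflow facets. In $\calH$, the initial state
fixes one of the rules ``always take the left facet'' and ``always take the
right facet''.

Let $\Hc$ be the system that may use any heading in $\conv V_R$ and may resolve
ties in any way. Its states are pairs $(f,x)$ with $x\in f\setminus\{0\}$ off
the centers. A \emph{move} $(f,x)\to(f',y)$ requires $f$ and $f'$ to be an
inflow and an outflow facet of one region $R$, and $y-x\in\cone V_R$. Its weight
is $\log(\|y\|/\|x\|)$. Thus $\Hc$ models a continuous range of faults, as in
the robot of~\cite{planar} before discretization. Letting the heading vary
inside a region would give the same moves.

\begin{definition}[Stability]
$\Hc$ is \emph{absolutely stable} if all its executions, from all initial
states, converge to $0$. $\calH$ is \emph{almost surely stable} if, from every
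initial state, its execution converges to $0$ with probability one.
\end{definition}

These notions quantify over initial states, whereas~\cite{planar} fixes one.
For the irreducible systems of Theorem~\ref{thm:as}, almost sure convergence
does not depend on the initial state. The role of the centers is described by
the following lemma (proved in the Appendix).

\begin{lemma}\label{lem:center}
If a center is trapping, then $\Hc$ is not absolutely stable. If it is not
trapping, then each execution of $\Hc$ keeps a positive angular distance from
it. If $\chi_c<0$, then $\calH$ is not almost surely stable.
\end{lemma}

\section{Analyzing Stability of Memoryless PPCD}\label{sec:analysis}
\subsection{Analyzing absolute stability}
Moves can be scaled, so we view a move as joining two directions and carrying
a weight. We first show that crossing moves can be uncrossed at no cost.

\begin{lemma}\label{lem:uncross}
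Let $x\to y$ and $x'\to y'$ be moves in $R$, with $x\le x'$ along $\In(R)$ and
$y'\le y$ along $\Out(R)$. There is $\lambda>0$ such that $x\to\lambda y'$ and
$x'\to y/\lambda$ are moves. Their total weight equals that of the original
pair.
\end{lemma}
\begin{proof}
In a polygonal cross-section of $R$, the directions $x,x',y,y'$ lie on the
boundary in this weak cyclic order. Hence the chords $xy$ and $x'y'$ meet. So
$u=\lambda u'$ for some $u\in[x,y]$, $u'\in[x',y']$ and $\lambda>0$. Both
\[
\lambda y'-x=(u-x)+\lambda(y'-u')\quad\text{and}\quad
y/\lambda-x'=(y-u)/\lambda+(u'-x')
\]
belong to $\cone V_R$. The terms $\pm\log\lambda$ cancel in the total
weight.\qed
\end{proof}

A \emph{loop} is a sequence of moves $(f_0,x_0)\to\dots\to(f_k,x_k)$, $k\geq1$,
in which $f_0,\dots,f_{k-1}$ are distinct and $f_k=f_0$. Its \emph{gap} is the
angle between $x_0$ and $x_k$, and its weight is the sum of the weights of its
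moves. A \emph{simple cycle} is a loop with gap zero.

\begin{theorem}\label{thm:abs}
For a memoryless PPCD $\calH$ in $\real^3$, the system $\Hc$ is absolutely
stable iff
\begin{enumerate}
\item there is no sink and no trapping center, and
\item every simple cycle has negative weight.
\end{enumerate}
Consequently, absolute stability of $\Hc$ is decidable.
\end{theorem}
\begin{proof}
($\Rightarrow$) A sink gives an unbounded execution, and Lemma~\ref{lem:center}
covers trapping centers. Repeating scaled copies of a simple cycle of
nonnegative weight gives an execution that does not converge to $0$.

($\Leftarrow$) Fix an execution $(f_n,x_n)$. By Lemma~\ref{lem:center}, its
directions lie in a compact set $K$ that avoids the centers. The loops with all
directions in $K$ and with first point of norm one form a compact set, on which
gap and weight are continuous. By condition 2, there are $C,\delta>0$ such that
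each of these loops has weight at most $C$, and has weight at most $-\delta$ if
its gap is at most $\delta$.

Consider the $N=n-n_0$ moves between two visits $n_0<n$ to a facet $f$. At each
facet $g$, equally many of these moves arrive and depart; call this number
$m_g$. List the arrival directions on $g$ from left to right, with
multiplicity, and do the same for the departures. The $j$th arrival and the
$j$th departure form the \emph{slot} $(g,j)$. For $g\ne f$, the two directions
of a slot coincide. On $f$, the two sorted lists differ by replacing $x_{n_0}$
with $x_n$. Their entries therefore all shift the same way, and the angles
within the slots of $f$ add up to the angle between $x_{n_0}$ and $x_n$, which
is at most $\pi$.

In a region $R$, the moves match the slots of $\In(R)$ with those of $\Out(R)$.
Remove the inversions of this matching one after another by
Lemma~\ref{lem:uncross}. The total weight is unchanged, and now the $i$th slot
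of $\In(R)$ is joined to the $i$th slot of $\Out(R)$, for every $R$ and $i$.

The numbers $m_g$ have equal sums over $\In(R)$ and $\Out(R)$. Hence
Lemma~\ref{lem:stream} gives an integer stream function $\Psi$. Assign to the
slot $(g,j)$ the \emph{level} $\Psi(\text{left end of }g)+j$. The $i$th slots of
$\In(R)$ and $\Out(R)$ both have level $\Psi(l)+i$, where $l$ is the common left
end of these arcs. So the new moves permute the slots and preserve levels.
Distinct slots of a facet have distinct levels. Therefore no cycle of the
permutation meets a facet twice.

Each cycle of the permutation is thus a loop with directions in $K$, which we
start at $f$ if it meets $f$. If there are $\varphi$ facets, there are at least
$N/\varphi$ such loops. Their gaps add up to at most $\pi$, so at most
$\pi/\delta$ gaps exceed $\delta$. Summing weights,
\[
\log\frac{\|x_n\|}{\|x_{n_0}\|}\le\frac{\pi}{\delta}(C+\delta)-\frac{\delta N}{\varphi}.
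\]
Apply this to each facet, with $n_0$ its first visit. It follows that
$x_n\to0$.

Finally, the existence of a trapping turn is an existential sentence over the
reals. So is the existence of a simple cycle of nonnegative weight through a
given list of facets: we ask for moves with $x_k=\gamma x_0$ and $\gamma\ge1$.
There are finitely many lists, and these sentences are
decidable~\cite{tarski}.\qed
\end{proof}

\subsection{Analyzing almost sure stability}
Assume that $\calH$ has no sink. We first choose a state space on which its
steps are continuous. In the arc of a facet $f$, replace each interior rational
direction $x$ by two adjacent points $x^-<x^+$. The left end counts as a $+$
point and the right end as a $-$ point. With the order topology, the result
$X_f$ is compact and metrizable. The intervals $[x^+,y^-]$ with rational $x<y$
are clopen and form a base. Let $X$ be the disjoint union of the $X_f$.

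Exit maps and their inverses preserve rational directions. Hence each $T_v$,
$v\in V_R$, induces an increasing homeomorphism from $\In(R)$ to $\Out(R)$, now
viewed as subsets of $X$. The signs $-$ and $+$ encode the two rules for ties.
A choice $\omega$ of one heading per region gives a continuous injection
$T_\omega:X\to X$. Draw all headings of $\omega_1,\omega_2,\dots$ independently
and put
\[
\Phi_n=T_{\omega_n}\circ\dots\circ T_{\omega_1}.
\]
The direction of the execution is the Markov chain $\xi_n=\Phi_n\xi_0$.

Let $Z_c$ be the set of $d_c$ points of $X$ over the center $c$. Every
$T_\omega$ permutes it cyclically. Put $Z=\bigcup_cZ_c$. The set of initial
states is $X^\circ=X\setminus Z$, and it is invariant.

\begin{definition}[Non-degeneracy and irreducibility]
$\calH$ is \emph{non-degenerate} if it has no sink, every center has
$\chi_c>0$, and no nonempty finite subset of $X^\circ$ is mapped into itself by
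all $T_\omega$. It is \emph{irreducible} if, for any two states in $X^\circ$, the
closures of their reachable sets have a common point in $X^\circ$.
\end{definition}

A sink or a negative drift already implies instability. So non-degeneracy sets
aside only centers of zero drift and finite invariant sets. Aperiodicity will
not be needed. The following sufficient conditions are proved in the Appendix.
The second parallels the mutual reachability hypothesis of~\cite{planar}.

\begin{proposition}\label{prop:suff}
\begin{enumerate}
\item If there is no sink and every $V_R$ spans $\real^3$, then $X^\circ$ has no
nonempty finite invariant subset.
\item A non-degenerate system is irreducible if some center has $A>1$ for all
turns and each facet at this center is reachable from every initial state.
\end{enumerate}
\end{proposition}

For the rest of this section, $\calH$ is non-degenerate. Call a stationary
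distribution $\rho$ \emph{proper} if $\rho(Z)=0$. Put
$\bar w(x)=\sum_vp_vw(x,v)$. As in the planar case, the \emph{effective weight}
of $\rho$ is $\int\bar w\,d\rho$.

To control the centers, let $\ell(x)=\sum_c\log(\|x\times c\|/\|x\|)$. This
function is continuous on $X^\circ$ and bounded above. By~\eqref{eq:center}, on
$f_i$ near $c$, the term of $c$ changes in one step by
\[
\log a_v+\log\|e_{i+1}\times c\|-\log\|e_i\times c\|-w(x,v).
\]
Thus $\ell(T_vx)-\ell(x)$ extends continuously to $Z$. Its mean
$D(x)=\sum_vp_v(\ell(T_vx)-\ell(x))$ is continuous on $X$ and has average
$\chi_c/d_c$ over $Z_c$.

\begin{lemma}\label{lem:proper}
Every stationary $\rho$ satisfies $\int D\,d\rho=\sum_c\rho(Z_c)\chi_c/d_c$. The
proper stationary distributions form a compact set and have no atoms. From any
state in $X^\circ$, almost surely all limit points of $(\mu_n)$ are proper.
\end{lemma}
\begin{proof}
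The restriction of $\rho$ to $Z_c$ is uniform, and its restriction to $X^\circ$
is stationary. So for the formula we may assume that $\rho$ is proper. Let
$\xi_0$ have law $\rho$. The variables $(\ell(\xi_n)-\ell(\xi_0))/n$ are
uniformly bounded, have mean $\int D\,d\rho$, and tend to $0$ in probability by
stationarity. Hence $\int D\,d\rho=0$.

It follows that a stationary $\rho$ is proper iff $\int D\,d\rho\le0$, which is
a closed condition. From a state in $X^\circ$, the martingale strong law gives
$\int D\,d\mu_n=(\ell(\xi_n)-\ell(\xi_0))/n+o(1)$ almost surely. Since $\ell$ is
bounded above, (M1) shows that all limit points are proper.

Suppose that a proper $\rho$ has atoms, and let $S\subset X^\circ$ be the finite
set of atoms of largest mass. Facets of sources have mass zero. For $y\in S$,
the identity $\rho\{y\}=\sum_vp_v\rho\{T_v^{-1}y\}$ puts every $T_v^{-1}y$ in
$S$. So each injection $T_\omega^{-1}$ permutes $S$, contrary to
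non-degeneracy.\qed
\end{proof}

The \emph{reversed chain} $(\eta_n)$ moves from $y\in\Out(R)$ to $T_v^{-1}y$ with
probability $p_v$, and stays at $y$ if $R$ is a source. The next lemma is the
key step. It finds an interval of positive stationary mass that the reversed
chain visits only a bounded number of times on average.

\begin{lemma}\label{lem:green}
Let $\rho$ be a proper stationary distribution. There are a clopen interval
$J\subset X^\circ$ within one facet and a constant $C$ such that $\rho(J)>0$ and
\begin{equation}\label{eq:green}
\sum_{n\ge0}\Pr(y\in\Phi_nJ)\le C\qquad\text{for all }y\in X.
\end{equation}
\end{lemma}
\begin{proof}
Stationarity gives $\rho(\In(R))=\rho(\Out(R))$ for every region. Let $\Psi$ be
a stream function for $m_f=\rho(X_f)$, and for $x\in X_f$ put
\[
\psi(x)=\Psi(\text{left end of }f)+\rho\{x'\in X_f:x'\le x\}.
\]
This is continuous because $\rho$ has no atoms. Let $R$ not be a source, and let
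$l$ be the common left end of its two arcs. On either arc, $\psi-\Psi(l)$ is the
cumulative distribution function of $\rho$. Since $T_v$ is increasing,
stationarity says that
\[
\psi(y)=\sum_{v\in V_R}p_v\,\psi(T_v^{-1}y)\qquad(y\in\Out(R)).
\]
So $\psi(\eta_n)$ is a bounded martingale. Its one-step variance is the
continuous function $\sigma(y)=\sum_vp_v(\psi(T_v^{-1}y)-\psi(y))^2$, with
$\sigma=0$ on facets of sources. Note that $\sigma=0$ on $Z$. Orthogonality of
martingale increments gives, for any starting point $y$,
\begin{equation}\label{eq:var}
\sum_{n\ge0}\mathbb E_y\,\sigma(\eta_n)\le(\max\psi-\min\psi)^2 .
\end{equation}

Suppose that $\sigma$ vanishes on $\supp\rho$. For $x\in\supp\rho$ we have
$T_vx\in\supp\rho$, hence $\psi(T_vx)=\psi(x)$. A level set of $\psi$ contains at
most two points of $\supp\rho$ in each facet, since among three such points
there is positive mass between the outer two. So a point of
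$\supp\rho\cap X^\circ$ has a finite reachable set, contrary to non-degeneracy.

Hence some clopen interval $J$ meets $\supp\rho$ and has $\min_J\sigma>0$. The
$\omega_i$ are independent and identically distributed, so applying
$T_{\omega_n}^{-1},\dots,T_{\omega_1}^{-1}$ to $y$ shows that
$\Pr(y\in\Phi_nJ)=\Pr(\eta_n\in J\mid\eta_0=y)$. Now~\eqref{eq:green} follows
from~\eqref{eq:var}.\qed
\end{proof}

We use~\eqref{eq:green} twice: at the ends of the facets, to control the
discontinuities, and integrated over $y$, to obtain contraction.

\begin{lemma}[Synchronization]\label{lem:sync}
For each proper stationary $\rho$ there is an open set $N_\rho\subset X^\circ$
with $\rho(N_\rho)>0$ such that
\[
|{\Pr}_x(E)-{\Pr}_{x'}(E)|\le 1/4\qquad\text{for all }x,x'\in N_\rho .
\]
Here $E$ is either the event $\{x_n\to0\}$, or the event that $\mu_n$ converges
to a member of any given finite set of atomless distributions. In particular,
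at most one proper ergodic distribution gives positive mass to $N_\rho$.
\end{lemma}
\begin{proof}
Take $J$ from Lemma~\ref{lem:green}, and let $|\cdot|$ denote arc length.
Integrating~\eqref{eq:green} gives $\sum_n\mathbb E|\Phi_nJ|<\infty$, so
$\sum_n|\Phi_nJ|<\infty$ almost surely.

Call $x\in J$ a \emph{cut point} if some $\Phi_nx$ is an end of some $X_f$. There
are finitely many ends $e$. By~\eqref{eq:green}, almost surely only finitely
many pairs $(n,e)$ satisfy $e\in\Phi_nJ$. As $\Phi_n$ is injective, there are
almost surely finitely many cut points.

Fix $x^*\in J\cap\supp\rho$ and shrink a clopen interval around it. We obtain a
nonrandom interval $N_\rho\subset J$ containing $x^*$ which, with probability at
least $3/4$, contains no cut point other than possibly $x^*$. On this event,
every $\Phi_nN_\rho$ is an interval within one facet. Indeed, if this holds for
$n$, then $\Phi_{n+1}N_\rho$ is an interval of some $\Out(R)$. If it met two
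facets, it would contain two ends, and $N_\rho$ would contain two cut points.

So, with probability at least $3/4$, the executions from $x,x'\in N_\rho$ cross
the same facets, use the same headings, and have summable angular distances.
Weights are Lipschitz, so the logarithms of their norms differ by a bounded
amount. Thus one converges to $0$ iff the other does. Their empirical
distributions have the same limits on the undoubled arcs. For an atomless
limit, convergence there is equivalent to convergence on $X$, because a clopen
interval lies between an open and a closed arc of equal mass. This proves the
inequality.

If distinct proper ergodic $\rho',\rho''$ both gave mass to $N_\rho$, then (M2)
would provide two points of $N_\rho$ from which $\{\mu_n\to\rho'\}$ has
probabilities $1$ and $0$.\qed
\end{proof}

\begin{theorem}\label{thm:as}
Let $\calH$ be a non-degenerate memoryless PPCD in $\real^3$.
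\begin{enumerate}
\item There are finitely many proper ergodic distributions
$\rho_1,\dots,\rho_k$, and $k\ge1$. Denote their effective weights by
$W_1,\dots,W_k$.
\item From every initial state, almost surely $\mu_n\to\rho_j$ for some random
$j$. Almost surely, $\frac1n\log\|x_n\|\to W_j$ for this $j$, and $x_n\to0$ iff
$W_j<0$.
\item $\calH$ is almost surely stable iff $W_j<0$ for all $j$.
\item $k=1$ iff $\calH$ is irreducible. In that case the probability of
convergence is $1$ from every initial state if $W_1<0$, and $0$ from every
initial state otherwise.
\end{enumerate}
\end{theorem}
\begin{proof}
(1) Existence follows from Lemma~\ref{lem:proper} and (M2). If there were
infinitely many, a sequence of distinct ones would converge to a proper
stationary $\rho$. All but finitely many of its terms would give positive mass
to the open set $N_\rho$, contradicting Lemma~\ref{lem:sync}.

(2) Let $E$ be the event that $\mu_n$ converges to one of the $\rho_j$, and let
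$h(x)=\Pr_x(E)$. By (M2), each $N_{\rho_j}$ contains a point where $h=1$. So
$h\ge3/4$ on $N_{\rho_j}$. Almost surely, a limit point of $(\mu_n)$ is a mixture
of the $\rho_j$, so some $N_{\rho_j}$ is visited infinitely often. Then
$h(\xi_n)\not\to0$, and $E$ holds by (M3).

The martingale strong law gives $\frac1n\log\|x_n\|=\int\bar w\,d\mu_n+o(1)$,
which tends to $W_j$. This settles convergence when $W_j\ne0$. Suppose that
$W_j=0$, and let $h_0(x)=\Pr_x(x_n\to0)$. By (M4), $h_0=0$ almost everywhere for
$\rho_j$. Hence $h_0\le1/4$ on $N_{\rho_j}$. On the event $\{\mu_n\to\rho_j\}$ this
set is visited infinitely often, so $x_n\not\to0$ almost surely by (M3).

(3) This follows from (2), because by (M2) each $j$ occurs with probability one
from some initial state.

(4) We claim that the supports of $\rho_i$ and $\rho_j$, $i\ne j$, are disjoint
in $X^\circ$. Their intersection $S$ is closed and invariant. If $S$ contains a
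point of $X^\circ$, then (2), applied from that point, gives some $\rho_m$
supported in $S$. The open set $N_{\rho_m}$ meets $S$, so it has positive mass
for both $\rho_i$ and $\rho_j$. This contradicts Lemma~\ref{lem:sync}.

Supports are closed and invariant, so irreducibility forces $k=1$. Conversely,
if $k=1$, then by (2) the closure of every reachable set contains $\supp\rho_1$.
The last assertion follows from (2).\qed
\end{proof}

\subsection{Computability}
We now bound the effective weights by finite MDPs. Write the directions of each
facet as $(1-\tau)e+\tau e'$, where $e,e'$ are rational generators and
$\tau\in[0,1]$. Cut at all rational $\tau$ of denominator at most $n$. This
divides $X$ into clopen \emph{cells}. Any fixed clopen set is a union of cells
for all large $n$.

The cells are the states of the MDP. Subdivide each cell into finitely many
clopen intervals $\alpha$, its \emph{actions}, so that each $T_v\alpha$ lies in
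one cell. The probability $P(\alpha,Q)$ of moving to a cell $Q$ is the sum of the
$p_v$ with $T_v\alpha\subset Q$.

The centers would create spurious cycles of weight zero, so we correct the
weights by $D$. Compute a rational $\kappa>0$ with
$\kappa\chi_c/d_c\ge\max|\bar w|$ for all centers. Let $u(\alpha)$ be a rational
upper bound for $\max_\alpha(\bar w-\kappa D)$, and let $l(\alpha)$ be a rational
lower bound for $\min_\alpha(\bar w+\kappa D)$, both with error at most $1/n$.
These bounds are computable. On $\alpha$, both functions are rational
combinations of logarithms of explicit positive continuous semialgebraic
functions of $\tau$ on a closed interval.

The stationary action frequencies of the MDP are the solutions of
\begin{equation}\label{eq:lp}
y_\alpha\ge0,\qquad\sum_\alpha y_\alpha=1,\qquad
\sum_{\alpha\subset Q}y_\alpha=\sum_\alpha y_\alpha P(\alpha,Q)
\quad\text{for each cell }Q.
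\end{equation}
Let $U_n=\max\sum_\alpha y_\alpha u(\alpha)$ and
$L_n=\min\sum_\alpha y_\alpha l(\alpha)$ subject to~\eqref{eq:lp}. These extreme
mean payoffs are computed by linear programming.

\begin{theorem}\label{thm:alg}
Let $\calH$ be a non-degenerate memoryless PPCD in $\real^3$. Then
$U_n\ge\max_jW_j$ and $L_n\le\min_jW_j$ for all $n$, and
\[
U_n\to\max_jW_j,\qquad L_n\to\min_jW_j .
\]
Hence $\calH$ is almost surely stable iff $U_n<0$ for some $n$. If $\calH$ is
also irreducible, then $W_1$ is computable to any precision, and refining until
$U_n<0$ or $L_n>0$ decides almost sure stability whenever $W_1\ne0$.
\end{theorem}
\begin{proof}
The vector $y_\alpha=\rho_j(\alpha)$ satisfies~\eqref{eq:lp}, and
$\int D\,d\rho_j=0$. So $L_n\le W_j\le U_n$.

Let $y$ attain $U_n$, let $x_\alpha$ maximize $\bar w-\kappa D$ on $\alpha$, and
put $\nu_n=\sum_\alpha y_\alpha\delta_{x_\alpha}$. Pass to a subsequence along
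which $U_n$ tends to its upper limit and $\nu_n$ tends to some $\nu$. For a clopen
set $S$ and large $n$, \eqref{eq:lp} gives
\[
\nu_n(S)=\int{\Pr}_x(\xi_1\in S)\,d\nu_n(x).
\]
Both sides are integrals of continuous functions, so the identity passes to
$\nu$. Thus $\nu$ is stationary, and $\limsup U_n\le\int(\bar w-\kappa D)\,d\nu$.

Now $\nu$ is a mixture of the $\rho_j$ and the uniform distributions on the sets
$Z_c$. For $\rho_j$ the integral is $W_j$. For $Z_c$ it is
$-\kappa\chi_c/d_c\le-\max|\bar w|\le W_1$. So $\limsup U_n\le\max_jW_j$. The
argument for $L_n$ is symmetric. The remaining assertions follow from
Theorem~\ref{thm:as}.\qed
\end{proof}

\section{Stability of General PPCD in Three Dimensions}\label{sec:general}
General PPCD may have overlapping invariants, so a location can remember the
past. We show that no algorithm handles all of them. As in~\cite{planar}, the
initial state is now part of the input.

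A \emph{planar program} has finitely many control states $q$. Each has a pointed
two-dimensional rational cone $C_q\subset\real^2$, in whose interior the current
vector $x$ lies, and one of the following instructions.
\begin{itemize}
\item Go to a random state $q'$ with $C_q\subset C_{q'}$.
\item Replace $x$ by $Mx$ and go to $q'$, where $M\in GL_2(\mathbb Q)$ and
$MC_q\subset C_{q'}$.
\item Cut $C_q$ along finitely many rational rays and branch on the piece that
contains $x$, resolving ties arbitrarily. Each piece, minus the origin, must lie
in the interior of the cone of its successor.
\end{itemize}
The next lemma is proved in the Appendix.

\begin{lemma}\label{lem:lift}
Every planar program can be effectively realized by a PPCD in $\real^3$. While
an instruction is carried out, the norm stays within constant factors of
$\|x\|$.
\end{lemma}

Quartz, Shevchenko, De Sterck and Liu~\cite[Theorem~3.2 and
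Proposition~4.1]{mortality} construct a finite set $\mathcal G$ of nonsingular
$2\times2$ integer matrices and a rational line $L_0$ with the following
property. Given a rational line $L$, it is undecidable whether some product of
members of $\mathcal G$, possibly empty, maps $L_0$ to $L$.

\begin{theorem}\label{thm:undec}
For general PPCD in $\real^3$ with a given rational initial state, absolute
stability and almost sure stability are both undecidable.
\end{theorem}
\begin{proof}
Scale the members of $\mathcal G$ to have operator norm at most $1/2$. Given $L$,
we build a program that starts on $L_0$. Its main loop has four states, whose
cones are slightly wider than the quadrants. With probability $1/2$, it applies
a uniformly random member of $\mathcal G$, cuts along the axes, and returns to
the main loop. Otherwise it starts a check.

Let $C$ be a narrow rational cone with one half of $L$ in its interior. Let $M$
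have eigenvalue $2$ on $L$ and eigenvalue $4$ on a rational line outside $\pm C$.
The check applies $M$ as long as $x\in\pm C$, and afterwards halves $x$ forever.
A vector on $L$ diverges. Any other vector eventually leaves $\pm C$, because
its direction approaches the second eigenline, and then converges to $0$.
Executions that stay in the main loop also converge to $0$.

So if $L$ is unreachable, every execution converges. If $L$ is reachable, the
execution diverges with positive probability. Apply Lemma~\ref{lem:lift}.\qed
\end{proof}

\begin{remark}
With memory, there can also be infinitely many growth rates. For a vector
$(x^{(1)},x^{(2)})$ with irrational $\tau=x^{(1)}/x^{(2)}\in(0,1)$, repeat the
following round. With probability $1/3$, prepend a fair random binary digit to
$\tau$. With probability $2/3$, delete its first digit $\beta$ and multiply the
vector by $2^{2\beta-1}$. The digit operations act on $x^{(1)}$ only. Every
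subinterval of $(0,1)$ is reachable from every $\tau$. However, the original
digits are consumed at rate $1/3$, and the added digits contribute zero on
average. So the growth rate per round is $\frac13(2\theta-1)\log2$ when the
digit $1$ has frequency $\theta$ in the initial $\tau$, and every
$\theta\in[0,1]$ occurs.
\end{remark}

\section{Conclusion}\label{sec:conc}
For memoryless systems in $\real^3$, both planar criteria have exact
counterparts. Simple cycles, together with local conditions, decide absolute
stability under polytopes of faults. Finitely many effective weights
characterize almost sure stability of non-degenerate systems, and MDP refinement
converges to the extreme ones.

The almost sure procedure is not a total decision procedure. It does not halt
when $\min_jW_j\le0\le\max_jW_j$, and we prove no bound on its running time. We
also leave open degenerate systems, absolute stability of memoryless systems
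with finite heading sets or from a single initial state, and memoryless systems
in dimension four.

\section*{Appendix}
\subsection*{Proof of Lemma~\ref{lem:exit}}
Transversality passes to convex combinations, so $v$ points strictly inward on
inflow facets and strictly outward on outflow facets. Both kinds exist. Hence
$\pm v\notin R$, and the projection of $R$ along $v$ is a pointed planar cone.
Each fiber in $R$ is a compact segment, possibly a point. Its first point is its
only point in $\In(R)$, and its last point is its only point in $\Out(R)$.

So both sets project homeomorphically onto the planar cone, and their directions
form arcs. These arcs cover the boundary of $R$ and share no facet, so they have
the same two ends, which $T_v$ fixes. Our order runs around $R$ in one sense on
inflow facets and in the other sense on outflow facets. So the left ends agree
and $T_v$ is increasing.

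Finally, $T_vx=x+tv$ with $t=\min_g(n_g\cdot x)/|n_g\cdot v|$, where $n_g$ ranges
over the inward normals of the outflow facets. This point is nonzero when
$x\neq0$, and the stated regularity follows by compactness.\qed

\subsection*{Proof of Lemma~\ref{lem:center}}
Repeat a trapping turn from $(r,z)=(r_0,1)$ with $r_0$ small. After each turn,
$r\le r_0$. Moreover $z\ge1-|B|r_0/(1-A)\ge1/2$ if $A<1$, and $z\ge1$ if $A=1$ and
$B\ge0$. So~\eqref{eq:center} stays valid and the execution does not converge
to $0$.

Suppose that the center is not trapping. The pairs $(A,B)$ form a compact set on
which $A\ge1$, and $A>1$ on its compact part $B\ge0$. So there is $S_0$ such that
a state on $f_0$ with $s\ge S_0$ completes a turn, and $B\le(A-1)s$ for every turn.
Such a turn does not increase $s$.

The coefficients in~\eqref{eq:center} range over compact sets, and exit maps are
injective. Therefore a state on $f_i$ with large $s$ has its successor on
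$f_{i+1}$, and its predecessor on $f_{i-1}$, again with large $s$. In particular,
for some $S_1$:
\begin{quote}
$(*)$ If the state at time $n\ge d$ is on $f_0$ with $s\ge S_1$, then the state at
time $n-d$ is on $f_0$ with $s\ge S_0$.
\end{quote}
The earlier value of $s$ is then at least the later one. By induction, $s$ is
bounded along the execution on $f_0$, and hence on every $f_i$.

Finally, let $\chi_c<0$, and iterate~\eqref{eq:center} formally with random
headings. The ratios $r_n/r_0$ do not depend on $r_0$, and they decay
exponentially almost surely. So $\sum_nr_n/r_0\le C$ with positive probability
for some $C$. Take $z_0=1$ and $r_0$ small. On this event $z_n\ge1/2$ for all
$n$, the formal iteration is the true execution, and it does not converge
to $0$.\qed

\subsection*{Proof of Proposition~\ref{prop:suff}}
(1) Let $S\subset X^\circ$ be finite, nonempty and invariant. Each $T_\omega$ is
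injective, so it permutes $S$. Hence each $T_v$, $v\in V_R$, is an increasing
bijection from $S\cap\In(R)$ to $S\cap\Out(R)$. There is only one such bijection.
If some $x\in S\cap\In(R)$ is not an end of $\In(R)$, its image is a different
direction $y$, and $V_R$ lies in the plane spanned by $x$ and $y$. This is
excluded. So every point of $S$ is an end of its arc $\In(R)$. An orbit in $S$
then stays on one ray and passes through all regions around it. That ray is a
center, a contradiction.

(2) We use Theorem~\ref{thm:as}, whose proof does not depend on this
proposition. Let $K=\supp\rho_j$. Since $A>1$ for all turns, we can enlarge $S_0$
and $S_1$ above so that a turn from $s\ge S_0$ lowers $s$ by at least $1$.
Iterating $(*)$ shows that an execution visits $\{s>S_1\}$ on $f_0$ only finitely
often. So $K$ avoids a neighborhood of the center on $f_0$, and by invariance on
every $f_i$.

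By the reachability hypothesis, $K$ meets every $X_{f_i}$. Let $s_i$ be the largest
value of $s$ on $K\cap X_{f_i}$. It belongs to the point of $K\cap\In(R_i)$ nearest
to the center. By (M2), $K\cap\Out(R_i)=\bigcup_vT_v(K\cap\In(R_i))$. Monotonicity
and~\eqref{eq:center} give
\[
s_{i+1}=\max_{v\in V_{R_i}}(s_i+b_v)/a_v .
\]
So $s_0$ is a fixed point of $s\mapsto\max(s+B)/A$, where the maximum is over the
finitely many turns with headings in the sets $V_{R_i}$. This map is a
contraction of $\real$, so $s_0$ does not depend on $j$.

Since $\rho_j$ has no atoms, $K$ has no isolated points. Hence, if the direction
$s_0$ is doubled in $X$, then $K$ contains the copy facing away from the center.
All the supports therefore share a point of $X^\circ$. By the disjointness shown
in the proof of Theorem~\ref{thm:as}(4), $k=1$, and $\calH$ is irreducible.\qed

\subsection*{Proof of Lemma~\ref{lem:lift}}
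Identify $\real^2$ with the plane $z=0$, and let $C$ be the current cone. Consider
first an invertible map $Ex=x+\lambda(x)u$, where the linear form $\lambda$ is
positive on $C\setminus\{0\}$. We use two locations. The first has invariant
\[
I=\{(x,z):x\in C,\ 0\le z\le\lambda(x)\},
\]
flow $(0,0,1)$, and guard $z=\lambda(x)$. The second is the image of the first
under the linear isomorphism $(x,z)\mapsto(x+zu,\lambda(x)-z)$. It has flow
$(u,-1)$, and it carries $(x,\lambda(x))$ to $(Ex,0)$.

For a general $M$, choose independent rational forms $\lambda_1,\lambda_2$,
positive on $C\setminus\{0\}$, with $M\ker\lambda_2\ne\ker\lambda_1$. Write
$M=\mathrm{Id}+u_1\lambda_1+u_2\lambda_2$. The map $E=\mathrm{Id}+u_1\lambda_1$ is
the identity on $\ker\lambda_1$ and equals $M$ on $\ker\lambda_2$, so it is
invertible. Then $M=(\mathrm{Id}+u_2\lambda_2E^{-1})E$, and $\lambda_2E^{-1}$ is
positive on $EC\setminus\{0\}$. So $M$ is a product of two maps of the first kind.

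For a random instruction, realize the identity and put the distribution on the
last guard.

For a branching instruction, let the forms $\theta_j$ vanish on the cutting rays.
Put $H=\lambda-\sum_j|\theta_j|$, with $\lambda$ so large that each linear piece
$H_i$ of $H$ is positive on all of $C\setminus\{0\}$. The function $H$ is concave.
So $\{(x,z):x\in C,\ 0\le z\le H(x)\}$ is a convex cone with one upper facet over
each piece. Flow upward in it. From the $i$th upper facet, flow downward to $z=0$
in $\{(x,z):x\in C\cap C_{q_i},\ 0\le z\le H_i(x)\}$, where $q_i$ is the successor
for that piece.

Every guard is contained in the next invariant. The bound on norms holds because
there are finitely many locations, each of which moves points linearly along
segments that avoid the origin.\qed
\end{document}
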